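# Sharp Robustness Thresholds for Benign Overfitting in Adversarial Training of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang and Arora (2024) proved that adversarially trained two-layer networks overfit benignly on noisy mixture data when the dimension is at least quadratic in the sample size and both the attack and the label noise are small. They left open the cases of moderate attacks and of dimension proportional to the sample size. We find the attack radius, including its leading constant, at which the robust test error jumps from the noise rate to one. For leaky activations the result holds in dimension linear in the sample size and for every noise rate below $1/2$. On Gaussian data without label noise, no algorithm tolerates a larger radius. For ReLU, in quadratic dimension, the critical radius depends on the training time. This yields robust overfitting within the same model: for a range of radii, the robust test error is first close to the noise rate and later close to one, although the clean test error is near-optimal at both times.

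## 1. Introduction

A classifier overfits benignly if it fits noisy labels exactly and still has near-optimal test error (Bartlett et al., 2020). This is a delicate matter for adversarial training (Madry et al., 2018), where robust test accuracy often deteriorates as training continues (Rice et al., 2020).

Wang et al. (2024) gave a positive result for two-layer networks. They consider $n$ samples in $\mathbb R^d$ with cluster means $\pm\mu$, label noise rate $\beta$ and an $\ell_2$ attack of radius $\alpha$. For a large constant $C$, their Theorem 3.1 requires
$$d\ge C\max\{n\|\mu\|^2,\ n^2(\log(n/\delta)+\alpha^2)\},\qquad \beta\le 1/C,$$
and bounds the robust test error for $\alpha\le\|\mu\|^2\sqrt{n/d}/C$. Their lower bound forces a large error only when $\alpha$ approaches $\|\mu\|$, which can be larger by an unbounded factor. We close this gap. Our contributions are the following.

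1. For leaky activations, smooth or not, the critical radius is $(1-2\beta)\rho$, where $\rho=\|\mu\|^2\sqrt{n/d}$ for noise of unit variance. The $n^2$ term in the dimension requirement is removed, and any $\beta<1/2$ is allowed.
2. For ReLU we compute the critical radius as a function of the training time and deduce robust overfitting.
3. We allow step sizes of order $n/d$ instead of $1/d^2$, and improve the convergence rate of the robust training loss from $T^{-1/2}$ to $T^{-1}$.
4. On Gaussian data, no learning algorithm has a critical radius above $\rho$.

### 1.1. Related Work

**Benign Overfitting.** Chatterji & Long (2021), Frei et al. (2022) and Xu & Gu (2023) analyze standard training on nearly orthogonal data, with $d\gtrsim n^2\log n$. On such data, Frei et al. (2023) show that leaky ReLU networks converge to a linear decision boundary, and Kou et al. (2023) show that the normalized training margins become equal. Our proof establishes approximate versions of both facts under attack and, for leaky activations, without near-orthogonality. Karhadkar et al. (2024) reach $d=\Omega(n)$ for standard training of leaky ReLU networks with the hinge loss and a small noise rate.

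**Robust Generalization Guarantees.** The closest work is Wang et al. (2024), whose model and algorithm we adopt. Chen et al. (2023) treat linear classifiers, and Zhang et al. (2026) treat a simplified transformer in at least quadratic dimension. These results do not identify the constant in the critical radius. Exact asymptotics are available for linear classifiers (Javanmard & Soltanolkotabi, 2020; Taheri et al., 2020).

**Robust Overfitting.** Donhauser et al. (2021) show that interpolation can harm the robustness of linear models. Li & Li (2023) and Lee & Chung (2026) attribute robust overfitting to the memorization of noise. Our result gives the tolerated radius at each training time.

## 2. Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $u_\pm=\max\{\pm u,0\}$, and $\Phi$ for the standard normal distribution function.

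### 2.1. Problem Setup

**Definition 2.1 (Data Distribution).** Let $\xi\in\mathbb R^d$ be $\lambda$-strongly log-concave, with independent mean-zero coordinates of sub-Gaussian norm at most $K$, and let $D:=\mathbb E\|\xi\|^2\ge\kappa d$ for some $\kappa>0$. The clean label $y_c$ is uniform on $\{\pm1\}$ and independent of $\xi$, and $x=y_c\mu+\xi$. The observed label $y$ satisfies $\mathbb P(y\ne y_c)=\beta$. The flips may depend on $x$. The training data $(x_i,y_i)_{i\le n}$ are independent copies of $(x,y)$.

**Hypothesis Class.** For even $m$, let $f(x;W)=m^{-1/2}\sum_{s}a_s\phi(\langle w_s,x\rangle)$, with $a_s=1$ for $s\le m/2$ and $a_s=-1$ otherwise. We draw $w_s^0\sim N(0,\omega_{\rm init}^2I)$ independently for $s\le m/2$ and set $w^0_{s+m/2}=w^0_s$. Thus $f(\cdot;W^0)=0$.

**Robust Loss.** Let $\ell(q)=\log(1+e^{-q})$ and $g=-\ell'$. Define
$$\widehat L_{\rm rob}(W)=\frac1n\sum_i\max_{\|\tilde x-x_i\|\le\alpha}\ell(y_if(\tilde x;W)),\qquad L_r(W)=\mathbb P\Big(\min_{\|\tilde x-x\|\le r}yf(\tilde x;W)\le0\Big).$$
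Then $L_0$ is the clean test error and $L_\alpha$ is the robust test error. We allow any test radius $r$.

**Adversarial Training.** We use Algorithm 1 of Wang et al. (2024). At step $t\ge1$ it picks any maximizer $\tilde x_i^t$ of the $i$-th term of $\widehat L_{\rm rob}(W^t)$, while $\tilde x_i^0=x_i$. The update is
$$W^{t+1}=W^t-\frac\eta n\sum_i\nabla_W\ell(y_if(\tilde x_i^t;W^t)).$$
Our results are expressed through
$$\rho=\|\mu\|^2\sqrt{n/D},\qquad h=\eta D/n.$$

**Assumption 1.** Let $\varepsilon\in(0,1/2)$ and $\delta\in[e^{-\sqrt n},1/2)$. For a large constant $C$:

1. $d\ge Cn(\|\mu\|^2+\alpha^2)$.
2. $\beta\le1/2-\varepsilon$.
3. $0<\omega_{\rm init}\sqrt{md}\le\eta$.
4. $\eta\le n/(Cd)$.
5. $n\ge C\log(m/\delta)$.
6. $\rho^2\ge C$.

Apart from the restriction $\delta\ge e^{-\sqrt n}$, these conditions follow from the hypotheses of Wang et al. (2024, Theorem 3.1). They can be met with $d/n$ and $\|\mu\|$ both constant.

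## 3. Main Result

### 3.1. Leaky Activation Functions

We call $\phi$ *leaky* if it is continuous, $\phi(0)=0$, it is continuously differentiable away from $0$, $0<\gamma\le\phi'\le1$, and $\phi'$ has limits at $0^\pm$ and $\pm\infty$. At a kink, $\phi'(0)$ may be any value in $[\gamma,1]$.

This class contains leaky ReLU. It also contains all the smooth activations of Wang et al. Indeed, their condition $|z\phi'(z)-\phi(z)|\le c_1+c_2|z|^\zeta$ with $\zeta<1$ makes $(\phi(z)/z)'$ integrable at $\pm\infty$, so $\phi(z)/z$ and $\phi'(z)$ converge there. For leaky $\phi$, define the critical radius
$$\alpha_T=(1-2\beta)\rho .$$

### 3.2. The ReLU Activation Function

Up to scaling, the only other activation covered by Wang et al. is $\phi(z)=z_+$, with $\phi'(0)\in[0,1]$. Let $Q(u)\ge0$ solve $Q+e^Q=1+u$, so that $Q'=g(Q)$ and $Q(0)=0$. Define
$$\pi_T=\frac{Q(hT/4)}{Q(hT/2)},\qquad \alpha_T=\frac{\rho}{\sqrt2}\cdot\frac{1-\beta-\beta\pi_T}{\sqrt{1-\beta+\beta\pi_T^2}} .$$
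We use the following conditions.

- **(R1)** $d\ge Cn^2$ and $m\ge C\log(n/\delta)$.
- **(R2)** $\mathbb P(y=1)=1/2$ and $\alpha\le(1-\varepsilon)(1-2\beta)\rho$.
- **(R3)** $\rho^2\ge C(\log m+J)$, where $J=\min\{n,\log(h^{-1}\log T)\}$.

Condition (B2) of Wang et al. implies (R3) when $1/\eta$ and $\log T$ are polynomial in $d$. If $\rho^2\ge2Cn$, then (R3) holds for all $\eta$ and $T$.

### 3.3. Theoretical Guarantees

**Theorem 3.1.** There is $C=C(\phi,K,\kappa,\varepsilon)$ with the following property. Suppose that Assumption 1 holds, and that either $\phi$ is leaky, or $\phi$ is ReLU and (R1) holds. With probability at least $1-\delta$, the statements below hold for all $T\ge C$ and $r\ge0$. For ReLU, parts 2 and 3 also assume (R2) and (R3).

1. The robust training loss satisfies $\widehat L_{\rm rob}(W^T)\le C\log^2(2+hT)/(hT)$. If $hT\ge Cn$ or $\phi$ is ReLU, then $\widehat L_{\rm rob}(W^T)\le C/(hT)$ and the robust training error is zero.
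2. Below the critical radius the test error is near-optimal:
$$L_r(W^T)\le\beta+2\exp\Big(-\frac\lambda2\big((1-\varepsilon)\alpha_T-r\big)_+^2\Big).$$
3. Above the critical radius the attack almost always succeeds:
$$L_r(W^T)\ge1-\exp\Big(-\frac\lambda{18}\big((1-\varepsilon)r-\alpha_T\big)_+^2\Big).$$

### 3.4. Discussion

Taking $r=0$ and $r=\alpha$ in part 2 gives the two test error bounds of Wang et al. with explicit leading constants. Part 3 shows that the radius cannot be improved for this algorithm. The next result applies to every algorithm. It uses the Gaussian prior argument of Schmidt et al. (2018).

**Theorem 3.2.** Let $\xi\sim N(0,I)$, and flip labels independently with probability $\beta<1/2$. For every learning algorithm, $\mu_0>0$, $r\ge0$ and $\varepsilon\in(0,1)$,
$$\sup_{|\|\mu\|-\mu_0|\le\varepsilon\mu_0}\mathbb E L_r\ \ge\ \beta+(1-2\beta)\,\Phi\Big(-\big((1+\varepsilon)\mu_0^2\sqrt{n/d}-r\big)_+\Big)-3e^{-\varepsilon^2d/8}.$$

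For this distribution $\lambda=1$ and $D=d$. Hence, when $\beta=0$, leaky networks attain both the minimax radius and the leading constant of the minimax error exponent.

**Overfitting with Adversarial Training.** Since $Q(u)\sim u/2$ at $0$ and $Q(u)\sim\log u$ at infinity, $\pi_T$ tends to $1/2$ as $hT\to0$ and to $1$ as $hT\to\infty$. Substituting these limits in Theorem 3.1 gives the following.

**Corollary 3.3.** Let $\phi$ be ReLU. Fix $\beta\in(0,1/2)$ and a ratio $\alpha/\rho$ with
$$\frac{1-2\beta}{\sqrt2}<\frac\alpha\rho<\min\Big\{1-2\beta,\ \frac{1-3\beta/2}{\sqrt{2-3\beta/2}}\Big\}.$$
For small enough $\varepsilon$ there is a constant $c>0$ such that, under the hypotheses and on the event of Theorem 3.1,
$$L_\alpha(W^T)\le\beta+2e^{-c\lambda\rho^2}\ \text{ if } hT\le c,\qquad L_\alpha(W^T)\ge1-e^{-c\lambda\rho^2}\ \text{ if } hT\ge1/c.$$
In both ranges the robust training error is zero and $L_0(W^T)\le\beta+2e^{-c\lambda\rho^2}$.

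The first range contains times $T\ge C$ whenever the step size is small enough. At $\beta=1/4$, for example, the critical radius falls from about $0.49\rho$ to about $0.35\rho$.

The attack on ReLU switches off every neuron that votes for the label. As in Wang et al., the output $0$ counts as an error. If such ties were assigned to a fixed class, the attack would still force an error close to $1/2$ or larger.

## 4. Proof Sketch

### 4.1. Properties of Adversarial Training Examples

Each neuron is approximately a combination of the training points, with coefficients that increase in time (cf. Cao et al., 2022). An optimal attack points against a convex combination of the signed neurons. It therefore has little correlation with $\mu$, even when $\alpha>\|\mu\|$. This observation takes the place of Lemma 4.1 of Wang et al.

### 4.2. Generalization Guarantee

In linear dimension, the interference between samples need not be small at every sample, so the usual bound on ratios of losses is unavailable. We prove a maximal inequality instead: the largest interference that each sample ever receives is small in mean square. Most samples therefore follow a common scalar differential equation. For leaky activations, the decision boundary is then close to the hyperplane normal to $\sum_iy_ix_i$.

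For ReLU, a typical clean point activates almost all neurons of its class, whereas a mislabeled point activates half of them. The mislabeled points initially carry half the weight of the clean ones. The logistic loss gradually removes this discount, and $\pi_T$ is their relative weight at time $T$.

### 4.3. Convergence Guarantee

We compare consecutive iterates at the later adversarial example, using secant slopes of $\phi$. This gives a descent inequality without smoothness or homogeneity.

## 5. Conclusion

We have located the transition between benign and harmful adversarial training. For leaky activations, the result covers proportional dimension and every radius allowed by Assumption 1. The ReLU result is more limited: it needs $d\gtrsim n^2$, and its test error bounds need (R2) and (R3). Removing these conditions, and treating strong signals with $n\|\mu\|^2\gtrsim d$, are left open.

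## References

- Bartlett, Long, Lugosi, Tsigler. Benign overfitting in linear regression. PNAS, 2020.
- Cao, Chen, Belkin, Gu. Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526, 2022.
- Chatterji, Long. Finite-sample analysis of interpolating linear classifiers in the overparameterized regime. JMLR, 2021.
- Chen, Cao, Gu. Benign overfitting in adversarially robust linear classification. UAI, 2023.
- Clarke. *Optimization and Nonsmooth Analysis*. Wiley, 1983.
- Donhauser, Ţifrea, Aerni, Heckel, Yang. Interpolation can hurt robust generalization even when there is no noise. NeurIPS, 2021.
- Frei, Chatterji, Bartlett. Benign overfitting without linearity. COLT, 2022.
- Frei, Vardi, Bartlett, Srebro, Hu. Implicit bias in leaky ReLU networks trained on high-dimensional data. ICLR, 2023.
- Javanmard, Soltanolkotabi. Precise statistical analysis of classification accuracies for adversarial training. arXiv:2010.11213, 2020.
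- Karhadkar, George, Murray, Montúfar, Needell. Benign overfitting in leaky ReLU networks with moderate input dimension. arXiv:2403.06903, 2024.
- Kou, Chen, Gu. Implicit bias of gradient descent for two-layer ReLU and leaky ReLU networks on nearly-orthogonal data. arXiv:2310.18935, 2023.
- Ledoux. *The Concentration of Measure Phenomenon*. AMS, 2001.
- Lee, Chung. Toward understanding adversarial distillation: why robust teachers fail. arXiv:2605.21999, 2026.
- Li, Li. Why clean generalization and robust overfitting both happen in adversarial training. arXiv:2306.01271, 2023.
- Madry, Makelov, Schmidt, Tsipras, Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
- Rice, Wong, Kolter. Overfitting in adversarially robust deep learning. ICML, 2020.
- Schmidt, Santurkar, Tsipras, Talwar, Madry. Adversarially robust generalization requires more data. NeurIPS, 2018.
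- Taheri, Pedarsani, Thrampoulidis. Asymptotic behavior of adversarial training in binary classification. arXiv:2010.13275, 2020.
- Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, Zhang, Arora. Benign overfitting in adversarial training of neural networks. ICML, 2024.
- Xu, Gu. Benign overfitting of non-smooth neural networks beyond lazy training. AISTATS, 2023.
- Zhang, Ding, Fu, Zhang, Wang. Benign overfitting in adversarial training for vision transformers. arXiv:2604.19724, 2026.

# Supplementary Material

## A. Missing Proofs

Constants, including those in $O(\cdot)$, depend only on $(\phi,K,\kappa,\varepsilon)$ and not on $C$. The symbol $o(1)$ denotes a quantity bounded by a function of $C$ that tends to zero as $C\to\infty$, uniformly in all other parameters, indices and times. For vectors and matrices, these symbols refer to the norm.

Put $\chi=\sqrt{n/D}$ and $\nu=\chi^2\|\mu\|^2=\chi\rho$. By Assumption 1, each of $\chi$, $\chi\|\mu\|$, $\chi\alpha$, $\nu$, $h$ and $1/\rho$ is $o(1)$. Also $\varepsilon\rho\le\alpha_T\le\rho$.

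### A.1. Common Lemmas

Let $\sigma_i=y_iy_{c,i}$, and call $i$ *clean* if $\sigma_i=1$ and *noisy* otherwise. The values of $(y_i,\sigma_i)$ divide the sample into four *groups*. Let $Z$ have columns $z_i=y_ix_i/\sqrt D$. Define
$$H_{ij}=\frac{y_iy_j\langle\xi_i,\xi_j\rangle}D-1\{i=j\},\qquad b_i=\frac{y_i\langle\xi_i,\mu\rangle}{\sqrt D},\qquad B_{si}=1\{\langle w_s^0,x_i\rangle>0\}.$$
With $M=(\sigma b^\top+b\sigma^\top)/\sqrt D$, we have
$$Z^\top Z=I+\frac\nu n\sigma\sigma^\top+H+M,\qquad Z^\top\mu=\frac{\rho}{\sqrt n}\sigma+b.\tag{1}$$

**Lemma A.1.** With probability at least $1-\delta$, the following hold.

- **(G1)** $\|w_s^0\|\le2\omega_{\rm init}\sqrt d$ for all $s$.
- **(G2)** Every $k\times k$ principal submatrix of $H$ has norm $O(\chi(k/n)^{1/4})$.
- **(G3)** $\|b\|=O(\chi\|\mu\|)$. Consequently $\|M\|_F=O(\chi)$ and $Z^\top Z=I+o(1)$.
- **(G4)** The size of each group is within $o(n)$ of its expectation.
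- **(G5)** Under (R1), the matrix $\tilde B=(B_{si}-\frac12)$ has norm $o(\sqrt{mn})$. Each row of $\tilde B$ sums to $o(n)$ over each group. Each column sums to $o(m)$ over each of the sets $\{s:a_s=\pm1\}$.

*Proof.* We use the standard concentration and net estimates in Vershynin (2018, Chapters 2 and 4). Statements (G1), (G4) and the bound on $b$ follow from the Bernstein and Hoeffding inequalities.

For (G2), the signs $y_i$ do not affect the norms. For a fixed unit vector $c$, the vector $\sum_ic_i\xi_i$ has independent $O(1)$-sub-Gaussian coordinates. Its squared norm is therefore $D+O(\sqrt{du}+u)$ with probability at least $1-2e^{-u}$. Take a union bound over $k$, over supports of size $k$, and over $1/4$-nets of size $9^k$. This requires
$$u=k\log(9en/k)+O(\log(n/\delta))=O(\sqrt{nk}),$$
which gives (G2).

For (G5), condition on data satisfying $\|Z^\top Z-I\|\le\iota=o(1)$. The first $m/2$ rows of $\tilde B$ are independent with mean zero, and the other rows are copies. For $i\ne j$,
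$$\mathbb E\tilde B_{si}\tilde B_{sj}=\frac14-\frac{\angle(x_i,x_j)}{2\pi}=o(1).$$
Hoeffding's inequality gives the column sums, and shows that all off-diagonal entries of $\tilde B^\top\tilde B$ are $o(m)$. Thus $\|\tilde B\|^2\le m+o(mn)=o(mn)$.

For the row sums, write $Z^\top w_s^0/\omega_{\rm init}=(Z^\top Z)^{1/2}G$ with $G\sim N(0,I_n)$. When $\|G\|\le2\sqrt n$, this vector differs from $G$ by more than $\sqrt\iota$ in at most $4\iota n$ coordinates. By Hoeffding's inequality, only $o(n)$ coordinates have $|G_i|\le\sqrt\iota$, and the signs of $y_iG_i$ are balanced on each group up to $o(n)$. Since $n\ge C\log(m/\delta)$, we may take a union bound over $s$. ∎

From now on we work on this event. The next lemma uses the dyadic decomposition from the classical Rademacher–Menshov inequality. Property (G2) removes the usual logarithmic loss.

**Lemma A.2 (Maximal inequality).** If $0=c^0\le c^1\le\dots\le c^T$ coordinatewise, then
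$$\big\|\big(\max_{t\le T}|(Hc^t)_i|\big)_i\big\|=O(\chi\|c^T\|).$$

*Proof.* Let $t_i$ attain the $i$-th maximum. Choose random times $t'_k$ with $\mathbb P(t'_k\le t)=c_k^t/c_k^T$, choosing $t'_k$ arbitrarily if $c_k^T=0$. Then
$$(Hc^{t_i})_i=\mathbb E(H'c^T)_i,\qquad H'_{ik}=H_{ik}1\{t'_k\le t_i\}.$$
It suffices to prove $\|H'\|=O(\chi)$ for every choice of times.

Sort the $n$ rows and $n$ columns together by their times, putting columns first in a tie. Each retained entry has its column before its row. Hence there is a unique dyadic interval of positions containing its column in the left half and its row in the right half.

The entries assigned to intervals of length $2^j$ form blocks with disjoint rows and disjoint columns. Each block lies in a principal submatrix of $H$ of order at most $2^j$. By (G2),
$$\|H'\|\le\sum_{2^j<4n}O\big(\chi(2^j/n)^{1/4}\big)=O(\chi).\qquad∎$$

**Lemma A.3 (Scalar comparison).** Let $P(0)=0$, and let all secant slopes of $P$ lie in $[c_0,1]$ with $c_0>0$. Let $\bar\tau'=g(P(\bar\tau))$ and $\bar\tau(0)=0$. Then
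$$\min\{1,u/4\}\le\bar\tau(u)\le1+\log(1+u)/c_0.$$
If $\tau^0=0$, $\tau^{t+1}=\tau^t+hg(q^t)$ and $|q^t-P(\tau^t)|\le F$ for $t<T$, then
$$|\tau^T-\bar\tau(hT)|\le(F+h)/c_0+h.$$

*Proof.* The derivative of $\bar\tau$ is at least $1/4$ while $\bar\tau\le1$, and at most $1/(1+u)$ once $\bar\tau\ge\log(1+u)/c_0$. This proves the first claim.

By the mean value theorem, $\bar\tau(ht+h)-\bar\tau(ht)=hg(\bar q^t)$ with $|\bar q^t-P(\bar\tau(ht))|\le h$. The gap $\tau^t-\bar\tau(ht)$ changes by at most $h$ per step. Since $g$ decreases, the gap moves in the direction of zero whenever its absolute value exceeds $(F+h)/c_0$. ∎

**Normalized dynamics.** Put $v_s=a_s\sqrt{mD}\,w_s$ and $\psi_\pm(p)=\pm\sqrt m\,\phi(\pm p/\sqrt m)$. Then
$$yf(x;W)=\frac1m\sum_s\psi_{a_sy}\big(\langle v_s,yx/\sqrt D\rangle\big).$$
Write $y_i\tilde x_i^t/\sqrt D=z_i+\Delta_i^t$, so that $\|\Delta_i^t\|\le\alpha/\sqrt D$. Let $p_{si}^t=\langle v_s^t,z_i+\Delta_i^t\rangle$, and let $q_i^t=y_if(\tilde x_i^t;W^t)$ be the robust margin. Define
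$$\tau_i^t=h\sum_{t'<t}g(q_i^{t'}),\qquad c_{si}^t=h\sum_{t'<t}g(q_i^{t'})\psi'_{a_sy_i}(p_{si}^{t'}).$$
These are nondecreasing in $t$, with $0\le c_{si}^t\le\tau_i^t$ and $\tau_i^1=h/2$. The update rule gives
$$v_s^t=Zc_s^t+v_s^0+u_s^t,\qquad u_s^t=\sum_{t'<t}\sum_k(c_{sk}^{t'+1}-c_{sk}^{t'})\Delta_k^{t'}.$$
For $t\ge1$ we have $\|v_s^0\|\le2\eta\sqrt D\le4\chi\|\tau^t\|$ and $\|u_s^t\|\le\alpha\|\tau^t\|_1/\sqrt D\le\chi\alpha\|\tau^t\|$. Hence
$$v_s^t=Zc_s^t+o(\|\tau^t\|).\tag{2}$$
With $N_s^t=(H+M)c_s^t+Z^\top v_s^0$, equation (1) gives, for any $\Delta$,
$$\langle v_s^t,z_i+\Delta\rangle=c_{si}^t+\frac\nu n\sigma_i\langle\sigma,c_s^t\rangle+N_{si}^t+\langle u_s^t,z_i\rangle+\langle v_s^t,\Delta\rangle.\tag{3}$$
Apply Lemma A.2 to $H$ and Cauchy–Schwarz to each row of $M$. For $t\ge1$ this yields
$$\big\|\big(\max_{t'\le t}|N_{si}^{t'}|\big)_i\big\|=O(\chi\|\tau^t\|).\tag{4}$$

Fix a constant $c_0>0$. Call a time $t\ge1$ *nondegenerate* if $\langle c_s^t,\tau^t\rangle\ge c_0\|\tau^t\|^2$ for all $s$ and, in the ReLU case, all $q_i^t>0$. For leaky $\phi$, every time is nondegenerate with $c_0=\gamma$.

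**Lemma A.4.** At a nondegenerate time, $\Delta_i^t=-\|\Delta_i^t\|\,v/\|v\|$, where
$$v=\frac{\sum_sl_sv_s^t}{\sum_sl_s},\qquad l_s\in\partial\psi_{a_sy_i}(p_{si}^t)\subset[0,1],\qquad\|v\|\ge\frac{c_0}2\|\tau^t\|.$$
Here $\partial$ is the Clarke subdifferential. If $t\ge1$ and the times $1,\dots,t-1$ are nondegenerate, then
$$\langle v_s^t,\mu\rangle=\frac\rho{\sqrt n}\langle\sigma,c_s^t\rangle+o(\rho\|\tau^t\|).\tag{5}$$

*Proof.* At a minimizer of a Lipschitz function on a convex set, the negative of some Clarke subgradient lies in the normal cone (Clarke, 1983). For $\alpha>0$, the sum rule therefore gives $\sum_sl_sv_s^t=-l_0\Delta_i^t$ with $l_0\ge0$. For $\alpha=0$, any choice of the $l_s$ will do.

Some $l_s$ is positive: for ReLU, a positive margin requires a strictly active neuron. Every convex combination of the $c_s^t$ has norm at least $c_0\|\tau^t\|$. The first claim now follows from (2) and (G3).

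We prove (5) by induction, carrying the hypothesis $|\langle v_s^{t'},\mu\rangle|\le2\rho\|\tau^{t'}\|$ for $1\le t'<t$. By the first claim, $|\langle\Delta_k^{t'},\mu\rangle|\le4\rho\alpha/(c_0\sqrt D)$. Hence
$$|\langle u_s^t+v_s^0,\mu\rangle|\le(4\chi\alpha\rho/c_0+4\chi\|\mu\|)\|\tau^t\|=o(\rho\|\tau^t\|).$$
Together with (1), this proves (5) and the hypothesis at time $t$. ∎

### A.2. Missing Proofs for Section 3.1

**Lemma A.5.** Let $\phi$ be leaky and $T\ge C$. There are numbers $\bar\tau=O(\log(2+hT))$ and $k_\pm\in[\gamma\bar\tau,\bar\tau]$ such that the vectors $\bar c_a=(k_{ay_i})_i$, $a=\pm1$, satisfy
$$\|c_s^T-\bar c_{a_s}\|=o(\sqrt n\,\bar\tau)\quad\text{for all }s.$$
Moreover, $\|\tau^T\|=(1+o(1))\sqrt n\,\bar\tau$, and $\|(q^t)_-\|\le\sqrt n\,\bar\tau$ for $t\le T$.

*Proof.* Let $E_{si}=\max_{t\le T}|p_{si}^t-c_{si}^t|$. In each of the four error terms of (3), take the maximum over $t$ and then the Euclidean norm over $i$. The results are at most
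$$\nu\|\tau^T\|,\qquad O(\chi\|\tau^T\|),\qquad\|Z\|\chi\alpha\|\tau^T\|,\qquad2\chi\alpha\|\tau^T\|.$$
The second bound is (4). The third follows by applying the triangle inequality to the sum defining $u_s^t$. Thus $\|E_s\|=o(\|\tau^T\|)$.

Let $\Psi_\pm(c)=\int_0^cdp/\psi_\pm'(p)$. Its inverse has slopes in $[\gamma,1]$. For $\vartheta\in(0,1)$, let
$$\mathrm{osc}(\vartheta)=\sup\{|\phi'(z)-\phi'(z')|:z\ne0,\ |z'-z|\le\vartheta|z|\}.$$
The functions $u\mapsto\phi'(\pm e^u)$ are uniformly continuous, so $\mathrm{osc}(\vartheta)\to0$ as $\vartheta\to0$.

Fix $(s,i)$ and omit the subscripts, including $a_sy_i$. If $c^t\ge(E+h)/\vartheta$, then $|p^t-p|\le\vartheta p$ for all $p\in[c^t,c^{t+1}]$. Therefore
$$|\Psi(c^{t+1})-\Psi(c^t)-hg(q^t)|\le hg(q^t)\,\mathrm{osc}(\vartheta)/\gamma.$$
The other steps form an initial segment, during which $\Psi(c^t)$ and $\tau^t$ each grow by at most $2(E+h)/(\gamma\vartheta)$. So for all $t\le T$,
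$$|c_{si}^t-\Psi_{a_sy_i}^{-1}(\tau_i^t)|\le F_{si}:=\frac{\mathrm{osc}(\vartheta)}\gamma\tau_i^T+\frac{2(E_{si}+h)}{\gamma\vartheta}.\tag{6}$$

Let $P=\frac12(\psi_+\circ\Psi_+^{-1}+\psi_-\circ\Psi_-^{-1})$, whose slopes lie in $[\gamma^2,1]$. By (6), $|q_i^t-P(\tau_i^t)|\le\frac2m\sum_sF_{si}$. Lemma A.3, with $\bar\tau=\bar\tau(hT)$, gives
$$|\tau_i^T-\bar\tau|=O\Big(\frac1m\sum_sF_{si}\Big).$$
It also gives the upper bound on $\bar\tau$, and $h=o(\bar\tau)$ because $T\ge C$.

Let $\vartheta\to0$ sufficiently slowly as $C\to\infty$. Then $\|F_s\|=o(\|\tau^T\|+\sqrt n\,\bar\tau)$, and so $\|\tau^T-\bar\tau\mathbf 1\|=o(\sqrt n\,\bar\tau)$. Now (6) proves the main claim with $k_\pm=\Psi_\pm^{-1}(\bar\tau)$. The last claim follows from $q_i^t\ge-\frac1m\sum_sE_{si}$. ∎

### A.3. Missing Proofs for Section 3.2

Here $\psi_+(p)=\max\{p,0\}$ and $\psi_-(p)=\min\{p,0\}$. Call $(s,i)$ *matched* if $a_s=y_i$, and put $\tau_*^t=\max_i\tau_i^t$. The first lemma adapts the persistent activation argument of Xu & Gu (2023) and Wang et al. (2024).

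**Lemma A.6.** Under (R1), there is $\varepsilon_1=o(1)$ such that every $t\ge1$ is nondegenerate and satisfies:

1. $\tau_i^t\ge\tau_*^t/12$ for all $i$.
2. $c_{si}^t=\tau_i^t$ for matched pairs with $B_{si}=1$.
3. $|\langle v_s^t,z_i+\Delta\rangle-c_{si}^t|\le\varepsilon_1\tau_*^t$ for all $s,i$ and $\|\Delta\|\le\alpha/\sqrt D$.
4. $\tau_i^t/6\le q_i^t\le\tau_i^t$ for all $i$.

*Proof.* By (G4) and (G5), each neuron has at least $\varepsilon n/3$ matched samples with $B_{si}=1$. Thus statements 1, 2 and 4 imply nondegeneracy with $c_0=\varepsilon/432$.

Statements 1 and 2 hold at $t=1$. Suppose they hold at $t$, and that all four hold at earlier times. For $1\le t'<t$ we have $|\langle v_s^{t'},z_i\rangle|\le2\tau_*^{t'}$ and $\|\tau^{t'}\|\ge\sqrt n\,\tau_*^{t'}/12$. Lemma A.4 then gives $|\langle\Delta_k^{t'},z_i\rangle|=O(\alpha/\sqrt{nD})$, so $|\langle u_s^t,z_i\rangle|=O(\chi\alpha)\tau_*^t$.

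By (3) and (4), the error in statement 3 is $O(\nu+n/\sqrt D+\chi\alpha)\tau_*^t$, which defines $\varepsilon_1$. Half of the neurons are matched to $i$, and a fraction $1/4+o(1)$ are matched with $B_{si}=1$. This gives statement 4.

Statements 1–3 show that these last neurons are active, so statement 2 holds at $t+1$. If $\tau_i^t\ge6\tau_j^t$, then $q_i^t\ge q_j^t$, and the ratio $\tau_i/\tau_j$ does not increase. Otherwise $\tau_i^{t+1}\le\tau_i^t+h/2\le2\tau_i^t\le12\tau_j^{t+1}$. This proves statement 1 at $t+1$. ∎

**Lemma A.7.** Assume (R1)–(R3) and $T\ge C$. Let $\bar\tau=2Q(hT/2)$, and define
$$\hat c_{si}=1\{a_s=y_i\}\,\bar\tau\cdot\begin{cases}1,&i\text{ clean},\\2\pi_TB_{si},&i\text{ noisy}.\end{cases}$$
Then $\|c_s^T-\hat c_s\|=o(\sqrt n\,\bar\tau)$ for all $s$, and $\|\tau^T\|=O(\sqrt n\,\bar\tau)$.

*Proof.* Since $\tau_i^t/6\le q_i^t\le\tau_i^t$, the argument for the first claim of Lemma A.3 gives
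$$\min\{1,ht/4\}\le\tau_*^t\le O(\log(2+ht)).$$
Thus $\tau_*^t$ passes through $O(\log(h^{-1}\log T))$ dyadic ranges for $1\le t\le T$. We may apply (4) at the last time in each range. Alternatively, (4) bounds each $|N_{si}^t|/\tau_*^t$ by $O(\chi\sqrt n)$. The better of these two bounds gives
$$\sum_i\max_{1\le t\le T}(N_{si}^t/\tau_*^t)^2=O(\chi^2nJ)=O(\nu^2n/C).$$
Call $(s,i)$ *regular* if $|N_{si}^t|\le C^{-1/4}\nu\tau_*^t$ for all $1\le t\le T$. Each neuron belongs to $o(n)$ irregular pairs. If $\iota_i$ is the fraction of neurons that are irregular with $i$, then $\sum_i\iota_i=o(n)$.

By (R2), each clean group has size $(1-\beta)n/2+o(n)$ and each noisy group has size $\beta n/2+o(n)$.

*Step 1: unmatched pairs.* An unmatched coefficient grows only when $p_{si}^t\le0$, and by at most $h/2$. Lemma A.6 gives
$$\tfrac h2B_{si}\le c_{si}^t\le\tfrac h2+\varepsilon_1\tau_*^t\qquad(t\ge1).\tag{7}$$

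*Step 2: regular matched pairs with $i$ clean.* We claim that
$$c_{si}^t=\tau_i^t-\tfrac h2(1-B_{si})\qquad(t\ge1).\tag{8}$$
Only the case $B_{si}=0$ needs proof. At time 1 we have $c_s^1=\frac h2(B_{sk})_k$, so
$$\langle\sigma,c_s^1\rangle=\tfrac{hn}4(1-2\beta+o(1)).\tag{9}$$
In Lemma A.4 at time 1, at least $m/5$ of the weights equal one. The norm bound in (G5) then gives $v=\frac h4Z\mathbf 1+o(h\sqrt n)$. It follows that $\langle v_s^1,v\rangle/\|v\|=(1+o(1))h\sqrt n/4$. By (3), (9) and (R2),
$$p_{si}^1\ge\tfrac h4\big((1-2\beta)\nu-\chi\alpha-o(\nu)\big)>0.$$
So (8) holds at $t=2$. For $t\ge2$ we have $\tau_i^t\ge3h/4$, and (8) implies $c_{si}^t\ge\tau_i^t/3>\varepsilon_1\tau_*^t$. The pair therefore stays active, which proves (8).

*Step 3: regular matched pairs with $i$ noisy.* We prove by induction, for all these pairs together, that
$$c_{si}^t=B_{si}\tau_i^t\qquad(1\le t\le T).\tag{10}$$
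This holds at $t=1$. Suppose it holds through time $t$. For $t'\le t$, the margin $q_i^{t'}$ equals $\tau_i^{t'}/2$ for clean $i$ and $\tau_i^{t'}/4$ for noisy $i$, up to an error $h+(\iota_i+o(1))\tau_*^t$.

Put $\tau_{\rm cl}=2Q(ht/2)$ and $\tau_{\rm no}=4Q(ht/4)\le2\tau_{\rm cl}$. By Lemma A.3, $\tau_i^t$ is within $O(h)+(O(\iota_i)+o(1))\tau_*^t$ of the corresponding value. There are two cases.

- If $ht\ge\sqrt h$, then $h=o(\tau_*^t)$.
- If $ht<\sqrt h$, all margins so far are $o(1)$. Then $\tau_i^t$, $\tau_{\rm cl}$ and $\tau_{\rm no}$ all equal $(1+o(1))ht/2$.

In either case,
$$\sum_{i\text{ clean}}|\tau_i^t-\tau_{\rm cl}|+\sum_{i\text{ noisy}}|\tau_i^t-\tau_{\rm no}|=o(n\tau_*^t).\tag{11}$$
In particular, $\tau_*^t/13\le\tau_{\rm cl}\le2\tau_*^t$. Summing (7), (8) and (10) over the groups, and using (G5), gives
$$\langle\sigma,c_s^t\rangle\ge\frac n2\Big[(1-\beta)\tau_{\rm cl}-\beta\,\frac{\tau_{\rm no}+h}2\Big]-o(n\tau_*^t).$$
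Here the terms $\pm(1-\beta)nh/8$ from the two clean groups cancel. For $t\ge2$, both cases above give $(\tau_{\rm no}+h)/2\le\tau_{\rm cl}+o(\tau_*^t)$. Hence
$$\langle\sigma,c_s^t\rangle\ge\varepsilon n\tau_*^t/14.$$
By (9), this also holds at $t=1$.

It remains to bound the attack terms of (3) from above. Let $v$ be a convex combination of the neurons at a time $t'\ge1$. All coefficients are nonnegative, so Lemma A.6 and (2) give
$$\langle v,z_i\rangle\ge-\varepsilon_1\tau_*^{t'},\qquad\langle v,v_s^{t'}\rangle\ge-o(\|\tau^{t'}\|^2).$$
Lemma A.4 now gives $\langle\Delta_k^{t'},z_i\rangle\le o(\alpha/\sqrt{nD})$, and
$$\langle u_s^t,z_i\rangle+\langle v_s^t,\Delta_i^t\rangle\le o(\chi\alpha)\tau_*^t\le o(\nu)\tau_*^t.$$
For a pair in (10) with $B_{si}=0$, equation (3) yields $p_{si}^t\le-(\varepsilon/14-o(1))\nu\tau_*^t<0$. Its coefficient stays zero. Pairs with $B_{si}=1$ are covered by Lemma A.6, so the induction is complete.

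Finally, $T\ge C$ implies $h=o(\tau_*^T)$. Equations (7), (8), (10) and (11) give $\|c_s^T-\hat c_s\|_1=o(n\bar\tau)$. All entries are $O(\bar\tau)$, so the Euclidean bound follows. ∎

### A.4. Proof of Theorem 3.1

**Part 1.** Let $S_t=\sum_i\ell(q_i^t)$ and $g^t=(g(q_i^t))_i$, and let $\tilde Z_t$ have columns $z_i+\Delta_i^t$. Since $y_if(\tilde x_i^{t+1};W^t)\ge q_i^t$, we have, coordinatewise,
$$q^{t+1}\ge q^t+hAg^t,\qquad A=\frac1m\sum_s\Lambda_s\tilde Z_{t+1}^\top\tilde Z_t\Gamma_s.$$
The diagonal matrix $\Gamma_s$ has entries $\psi'_{a_sy_i}(p_{si}^t)$. The diagonal matrix $\Lambda_s$ contains the secant slopes of $\psi_{a_sy_i}$ between $\langle v_s^t,z_i+\Delta_i^{t+1}\rangle$ and $p_{si}^{t+1}$, or the derivative if these points coincide.

Since $\|\tilde Z_t-Z\|\le\chi\alpha$, we get $A=\frac1m\sum_s\Lambda_s\Gamma_s+o(1)$. The diagonal entries of this average are at most 1. They are at least $\gamma^2$ for leaky $\phi$, and at least $1/5$ for ReLU when $t\ge1$, by Lemma A.6. As $\ell$ decreases and $\ell''\le1/4$,
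$$S_{t+1}\le S_t-h\langle g^t,Ag^t\rangle+\frac{h^2}8\|Ag^t\|^2\le S_t-c_1h\|g^t\|^2\tag{12}$$
for a constant $c_1>0$. Also $\ell(q)\le2g(q)(1+q_-)$, so
$$S_t\le2\|g^t\|\big(\sqrt n+\|(q^t)_-\|\big).\tag{13}$$

We use the fact that $S_{t+1}\le S_t-aS_t^2$ implies $1/S_{t+1}\ge1/S_t+a$. For ReLU all margins are positive, so (12) and (13) give $S_T/n=O(1/(hT))$. For leaky $\phi$, Lemma A.5 bounds $\|(q^t)_-\|$, and they give $S_T/n=O(\log^2(2+hT)/(hT))$.

For the remaining claim, note that $\|g^t\|^2\ge\frac14\min\{1,S_t^2/n\}$. Indeed, either some margin is negative, or (13) applies with $(q^t)_-=0$. If $hT\ge Cn$, then $S_t\le\sqrt n$ after $O(n/h)\le T/2$ steps. The remaining steps give $S_T=O(n/(hT))<\log2$, so every robust margin is positive.

**Reduction to two neurons.** For leaky $\phi$, take $\bar\tau$ and $\bar c_\pm$ from Lemma A.5. For ReLU, take $\bar\tau$ from Lemma A.7, and obtain $\bar c_{a_s}$ from $\hat c_s$ by replacing $B_{si}$ with $1/2$. Put $\bar v_a=Z\bar c_a$, and let $R$ have rows $(v_s^T-\bar v_{a_s})/(\sqrt{mn}\,\bar\tau)$. Then
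$$\|R\|=o(1),\qquad\|R\|_F=O(1),\qquad\max_s|\langle v_s^T-\bar v_{a_s},\mu\rangle|=o(\rho\sqrt n\,\bar\tau).\tag{14}$$
For leaky $\phi$, this follows from Lemma A.5, (2) and (5). For ReLU there is also the matrix with rows $\hat c_s-\bar c_{a_s}$. Its nonzero part consists of two submatrices of $2\pi_T\bar\tau\tilde B$, whose norms and row sums are controlled by (G5). In both cases $\|R\mu\|=o(\rho)$.

Write $f=f(\cdot;W^T)$. For any $x,y$ and $z=yx/\sqrt D$, the Lipschitz property of $\psi_\pm$ gives
$$\Big|yf(x)-\tfrac12\big[\psi_+(\langle\bar v_y,z\rangle)+\psi_-(\langle\bar v_{-y},z\rangle)\big]\Big|\le\sqrt n\,\bar\tau\|Rz\|.$$

For leaky $\phi$, we have $\psi_-(p)=-\psi_+(-p)$. The bracket is therefore $(k_++k_-)\langle Z\mathbf 1,z\rangle$ times a factor in $[\gamma,1]$. Set $\theta_+=\theta_-=Z\mathbf 1/\|Z\mathbf 1\|$.

For ReLU, set $\theta_a=\bar v_a/\|\bar v_a\|$. By (G4),
$$\|\bar c_a\|^2=\tfrac n2\bar\tau^2(1-\beta+\beta\pi_T^2+o(1)),\qquad\langle\sigma,\bar c_a\rangle=\tfrac n2\bar\tau(1-\beta-\beta\pi_T+o(1)).$$

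In both cases, (1) gives $\langle\theta_a,\mu\rangle=\alpha_T+o(\rho)$, and there is a constant $c_2$ such that
$$\min_a\langle\theta_a,yx\rangle>c_2\|Rx\|\quad\Longrightarrow\quad yf(x)>0.\tag{15}$$

We use concentration for $\lambda$-strongly log-concave laws (Ledoux, 2001). If $F$ is $L$-Lipschitz and $u\ge0$, then
$$\mathbb P\big(F(\xi)\ge\mathbb EF(\xi)+u\big)\le e^{-\lambda u^2/(2L^2)}.\tag{16}$$

**Part 2.** We may assume $r\le\alpha_T$. Condition on $y_c$, and let $F_a(\xi)=c_2\|R\xi\|-y_c\langle\theta_a,\xi\rangle$. By (14), this function is $(1+o(1))$-Lipschitz and has mean $O(1)=o(\rho)$.

By (15), the whole ball of radius $r$ around $x$ is classified as $y_c$ unless $F_a(\xi)\ge\alpha_T-r-o(\rho)$ for some $a$. Apply (16) to both functions. Since $\alpha_T\ge\varepsilon\rho$, all error terms are absorbed by $\varepsilon\alpha_T$. Adding $\mathbb P(y\ne y_c)=\beta$ proves the bound.

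**Part 3.** We may assume $r\ge\alpha_T$. Use the attack $\tilde x=x-ry\theta_y$.

For leaky $\phi$, let $F(\xi)=|\langle\theta_+,\xi\rangle|+c_2\|R\xi\|$. Then
$$\langle\theta_+,y\tilde x\rangle+c_2\|R\tilde x\|\le\alpha_T-(1-o(1))r+F(\xi).\tag{17}$$
If the right side is negative, (15) applied to $-y$ gives $yf(\tilde x)<0$.

For ReLU, let $F(\xi)=\max_s|\langle v_s^T,\xi\rangle|/\|\bar v_{a_s}\|$. Lemma A.7 and (G5) give
$$\|v_s^T\|\le3\|\bar v_{a_s}\|,\qquad\langle v_s^T,\theta_{a_s}\rangle=(1+o(1))\|\bar v_{a_s}\|.$$
Together with (14), this shows that the right side of (17) bounds $\langle v_s^T,y\tilde x\rangle/\|\bar v_y\|$ for every $s$ with $a_s=y$. If it is negative, all these neurons are inactive and $yf(\tilde x)\le0$.

In both cases $F$ is 3-Lipschitz. Its mean is $O(1)$ in the first case and $O(\sqrt{\log m})$ in the second, hence $o(r)$. The attack can therefore fail only if $F-\mathbb EF\ge(1-\varepsilon)r-\alpha_T$. Now apply (16). ∎

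### A.5. Missing Proofs for Section 3.4

*Proof of Theorem 3.2.* Every input is misclassified for at least one of the two labels. Hence, as in Wang et al. (2024, Theorem 3.2), $L_r\ge\beta+(1-2\beta)L_r^c$, where $L_r^c$ is the robust error with respect to $y_c$.

Draw $\mu\sim N(0,\mu_0^2I/d)$ and reveal the clean training labels to the learner. The posterior of $\mu$ is $N(\hat\mu,s^2I)$ for some $s$. Marginally, $\hat\mu$ is a centered isotropic Gaussian with
$$\mathbb E\|\hat\mu\|^2=\frac{n\mu_0^4}{d+n\mu_0^2}\le\frac{n\mu_0^4}d.$$
So $\|\hat\mu\|\le(1+\varepsilon)\mu_0^2\sqrt{n/d}$ except with probability $e^{-\varepsilon^2d/8}$.

Given the training data and $y_c$, a test input has law $N(y_c\hat\mu,(1+s^2)I)$. Move it by $-y_c\min\{r,\|\hat\mu\|\}\hat\mu/\|\hat\mu\|$. The two classes become Gaussians with opposite means of norm $(\|\hat\mu\|-r)_+$. Their Bayes error is at least $\Phi(-(\|\hat\mu\|-r)_+)$.

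Average over the training data. Then discard the event $|\|\mu\|-\mu_0|>\varepsilon\mu_0$, whose prior probability is at most $2e^{-\varepsilon^2d/8}$. ∎
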